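# Multi-batch Reinforcement Learning without Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-batch setting of Laroche and Tachet des Combes, the subjects of one batch enroll those of the next. Once the deployed policies enroll uniformly more than one subject each on average, the risk of depletion is exponentially small in the size of the crowd. We ask how much of this guarantee remains when such a policy must first be found, and when the learner sees the total enrollment but cannot attribute it to subjects or policies.

We consider $K$ policies with unknown enrollment laws bounded by $2G$, one of which has mean at least $G$. The learner may split each batch among them as it likes. When $G\to\infty$ and $G\le\sqrt K/\ln^7K$, we prove that the best worst-case survival probability from a crowd $\kappa_0$ is
$$1-\kappa_0^{-4eG^2/K}+o(1).$$
For all integers $2\le G\le\sqrt K/\ln^7K$, the crowd required is $\exp(\Theta(K/G^2))$, whereas $O(K)$ subjects suffice with attribution. The main tool is an asymptotically sharp lower bound for detecting a large coordinate in a bounded vector with adaptive, exact linear queries.

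**Keywords:** Multi-Batch Reinforcement Learning, Aggregate Feedback, Lower Bounds

## 1 Introduction

A service that learns from its users may lose them before it has learnt anything. Laroche and Tachet des Combes [8] model this with a crowd that reproduces from batch to batch. They bound the probability $p_\infty$ of lasting growth, starting from a batch after which all policies are viable, and they leave tighter bounds open. For the learning period they recommend a portfolio of policies, and suppose that individual enrollments can be observed. We call this supposition *attribution*. It is retained in the later study of bandits with crowd externalities [9]. Survival bandits [11] likewise observe the outcome of every pull.

Yet the process defined in [8] only gives the learner the datasets and the policies that produced them. About enrollment, it only reveals the size of the next crowd. This is realistic when recruitment happens by word of mouth. Existing results do not say what this restriction costs. The lower bound of [13] on the number of batches concerns regret, with batch sizes chosen by the learner. In bandits with aggregated feedback [10], poor play does not reduce the supply of data.

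Without attribution, a large batch acts as a single, very precise linear measurement of the mean enrollments. Two known methods bound the number of measurements needed to detect a coordinate of height $G$ among $K$ bounded ones. Communication complexity gives $\Omega(K/G^2)$ bits [3], but a batch of size $\kappa$ carries about $\ln\kappa$ bits, so counting bits stalls at $\ln\kappa\approx\sqrt K/G$. Adaptive sensing bounds [1, 4] allow unlimited precision, but they need a Gaussian background. Fitting it into a cube costs a factor $\ln K$, which for us is lost in the exponent. We know of no earlier bound for exact adaptive queries that avoids this loss or identifies the constant.

This article contributes:

- A lower bound for exact adaptive linear queries with no logarithmic loss. Its constant is optimal for heights that tend to infinity and stay below $\sqrt K/\ln^7K$.
- The limiting minimax survival probability without attribution in that regime, with a matching algorithm. For bounded $G\ge2$, we obtain the order of the exponent.
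- A known, deterministic, two-action MDP in which the required crowd is doubly exponential in the trajectory length.

## 2 Multi-Batch Process without Attribution

We fix policies $\pi^1,\dots,\pi^K$ in an MDP. A subject served by $\pi^k$ enrolls a random number $\dot g$ of subjects for the next batch, with unknown mean $\mu_k$. Process 1 is the process of [8], with portfolios allowed.

> **Process 1:** Multi-batch process without attribution
>
> **Input:** Initial crowd $\kappa_0$, policies $\pi^1,\dots,\pi^K$, algorithm $\alpha$
>
> **for** each batch $\beta=0,1,2,\dots$ **do**
>
> **Step 1:** $\alpha$ chooses integers $n_k\ge0$ with $\sum_kn_k=\kappa_\beta$.
>
> **Step 2:** $n_k$ subjects follow $\pi^k$, and $\alpha$ observes their trajectories.
>
> **Step 3:** each subject enrolls new subjects, and $\alpha$ observes only their total number $\kappa_{\beta+1}$.
>
> **end for**

We write $p_\infty=\mathbb P(\kappa_\beta>0\text{ for all }\beta)$.

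**Remark 1.** *Three points delimit the results.*

*(i) Step 1: the algorithm may be randomized, may use the whole history, and need not converge.*

*(ii) Step 2: our hard environments have one decision, $K$ actions and a constant reward. Every policy is then a mixture of the $\pi^k$, so the list is no restriction. These environments satisfy Assumptions 1 and 2 of [8].*

*(iii) In [8], $p_\infty$ is the probability of geometric growth. Our bounds hold under both readings: the negative results exclude survival, and the algorithms succeed by committing to one supercritical policy.*

## 3 Analysis

**Assumption 1.** *For a known integer $G\ge2$:*

*(i) Subjects are independent, and the joint law of a subject's trajectory and enrollment depends only on its policy.*

*(ii) Enrollments lie in $\{0,\dots,2G\}$, and $\max_k\mu_k\ge G$.*

**Definition 1.** *The minimax survival probability is $p^*(K,G,\kappa_0)=\sup_\alpha\inf p_\infty$, where the infimum is over environments that satisfy Assumption 1.*

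Throughout, $N=K/G^2$. The longer proofs are in the appendices. We start with an elementary benchmark, in the spirit of the division of a budget among arms in [11].

**Proposition 1.** *With attribution, some algorithm achieves $p_\infty\ge1-(2/3)^{\lfloor\kappa_0/K\rfloor}$.*

*Proof.* Split the first crowd evenly, and give each policy as many subjects as it has just enrolled. The best policy then drives a Galton–Watson process. By convexity, its generating function at $2/3$ is at most $\frac12+\frac12(2/3)^{2G}\le2/3$. Each of its lineages thus dies out with probability at most $2/3$. ∎

To study Process 1, we first idealize a batch as a query. A *test* accesses an unknown $z\in\mathbb R^K$ through exact values $v\cdot z$, and then accepts or rejects. It chooses each $v\in\mathbb R^K$ measurably from the past answers and a random seed.

**Proposition 2.** *For all $a,\epsilon>0$, there are $\Gamma_0,\delta_0>0$ such that the following holds for all $K$ and all $\Gamma\ge\Gamma_0$. Suppose that a test makes at most $aK/\Gamma^2$ queries and accepts each $x\in[0,1]^K$ with probability at least $1-\delta_0$. Then, for some $x\in[0,1]^K$ and some $i$, it accepts $x+\Gamma e_i$ with probability at least $e^{-2a}-\epsilon$.*

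Proposition 2 is the core of the argument. Its proof conceals the large coordinate by moving the background slightly, inside the cube, without changing any answer. The constant 2 is optimal when $\Gamma\to\infty$ and $\Gamma\le\sqrt K/\ln^7K$ (Appendix C).

A crowd size could reveal more than its mean, for instance through its variance. To prevent this, for an integer $\ell\ge2$ and $\mu\in[1/\ell,3/4]$, let $Q_\mu$ be the law on $\{0,1,\ell\}$ with mean $\mu$ and variance $1/2$.

**Proposition 3.** *These laws exist. Take two sums of $\kappa$ independent variables with laws in this family, and translate each sum by an integer. If the results have the same mean, their total variation distance is $O_\ell(\kappa^{-1/3})$.*

Proposition 3 lets a test simulate a large batch with one query. Together with Proposition 2, it limits every algorithm.

**Proposition 4.** *(i) Fix $\zeta>0$. If $G\to\infty$, $N\to\infty$ and $\ln\kappa_0\le\zeta N$, then $p^*\le1-e^{-4e\zeta}+o(1)$.*

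*(ii) For each $\delta\in(0,1)$, there are $c,N_0>0$ such that $p^*\le\delta$ whenever $G\ge2$, $N\ge N_0$ and $\ln\kappa_0\le cN$.*

**Proposition 5.** *(i) Fix $\zeta>0$. If $G\to\infty$, $N\ge\ln^{14}K$ and $\ln\kappa_0\ge\zeta N$, then $p^*\ge1-e^{-4e\zeta}-o(1)$.*

*(ii) There is an absolute constant $C_0$ such that $p^*\to1$ whenever $K\to\infty$, $4G^2\le K$ and $\ln\kappa_0\ge C_0K$.*

The algorithm of Proposition 5(i) serves almost everyone with the best policy in a small random sample. It uses the remaining subjects to test all policies simultaneously. We can now state the main result.

**Theorem 1.** *Under Assumption 1, let $2\le G\le\sqrt K/\ln^7K$ and $K\ge3$.*

*(i) As $G\to\infty$, uniformly in $K$ and $\kappa_0\ge1$,*
$$p^*(K,G,\kappa_0)=1-\kappa_0^{-4eG^2/K}+o(1).\tag{1}$$

*(ii) For each $\delta\in(0,1/2)$, there are $c,C,K_0>0$ such that, for $K\ge K_0$,*
$$p^*\le\delta\ \text{ if }\ \kappa_0\le e^{cK/G^2},\qquad p^*\ge1-\delta\ \text{ if }\ \kappa_0\ge e^{CK/G^2}.$$

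*Proof.* For (i), pass to subsequences along which $(\ln\kappa_0)/N$ converges in $[0,\infty]$, and apply Propositions 4(i) and 5(i). The first half of (ii) is Proposition 4(ii). The second half follows from (i) when $G$ exceeds some $G_0(\delta)$. Otherwise it follows from Proposition 5(ii), with $C\ge C_0G_0^2$. ∎

The constant $4e$ comes from a trade-off. Suppose the unviable policies have means in $[0,m]$. A search with failure probability $\delta$ takes about $\frac12m^2N\ln(1/\delta)$ batches, and each batch lowers $\ln\kappa_\beta$ by $\ln(1/m)$. The product $m^2\ln(1/m)$ is largest at $m=e^{-1/2}$, where it equals $1/(2e)$.

**Corollary 1.** *There is $c>0$ such that, for all large $t$, some known deterministic MDP with two actions and trajectories of length $t$ has the following property. For every algorithm without attribution and every $\kappa_0\le\exp(c2^t)$, there is an enrollment law under which $p_\infty\le0.01$, although some policy has mean enrollment at least 2. This law is bounded by 4 and depends only on the subject's return.*

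*Proof.* Take a chain of $t$ decisions with discount $1/2$, in which action $a\in\{0,1\}$ earns $a/2$. The return identifies the action sequence, and every policy is a mixture of the $K=2^t$ sequences. Apply the construction of Proposition 4(ii) with $G=2$. ∎

## 4 Concluding recommendations

The survival bound of [8] cannot be extended to the learning period for crowds of moderate size. With $G=2$, the required crowd is at most linear in $K$ with attribution and exponential in $K$ without it, however the portfolio is managed. A service that compares many policies should therefore record which policy brought in each subject. Totals per policy are enough for Proposition 1.

Failing that, it needs prior knowledge about enrollment. By Corollary 1, knowing that enrollment depends only on performance is not enough. If the mean enrollment is known to increase with the return, the difficulty in that example disappears. The possible lack of monotonicity noted in [8] can thus determine whether learning is feasible.

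Our results leave open the exact constant for bounded $G$, and the range $G>\sqrt K/\ln^7K$. The error in (1) is additive, so (1) does not give a decay rate in $\kappa_0$ for fixed $K$.

## A Proof of Proposition 2

We average over the position of the large coordinate, as in [1]. Comparing parallel slices of a density by transport is inspired by [2].

Consider a sequence of tests with $\Gamma\to\infty$ and $n\le aK/\Gamma^2$ queries, whose acceptance probability tends to 1 uniformly on the cube. The case $n=0$ is trivial, so let $n\ge1$. Fix $\epsilon\in(0,1)$. It suffices to find a random $X\in[0,1]^K$ such that, for an independent uniform index $i$,
$$\liminf\mathbb P(\text{accept }X+\Gamma e_i)\ge e^{-2(1+\epsilon)^2a}.\tag{2}$$
Implicit constants may depend on $a$ and $\epsilon$, but not on the test or its seed.

**Step 1: the prior.** Let the $X_j$ be independent with the $\mathrm{Beta}(b,b)$ density $f_1$, where $0<b<1$. Let $f$ be their joint density. For $s>0$, define on $(0,1)$
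$$q(t)=t(1-t),\qquad\psi=\frac{q^2}{q+s},\qquad\chi=\psi'^2-(1-b)(1-2q)\frac{\psi^2}{q^2}.$$
Direct calculation gives
$$\psi\le q,\qquad|\psi'|\le2\psi/q,\qquad(\psi/q)^2\le\psi/s,\qquad|\chi|\le4\psi/s.\tag{3}$$
Put $\bar\psi=\mathbb E\psi(X_1)$ and $\bar\chi=\mathbb E\chi(X_1)$. As $s\to0$, we have $\psi\to q$ and $\chi\to b-2(1+b)q$ boundedly. Hence $\bar\psi\to b/(2+4b)$ and $\bar\chi\to b^2/(1+2b)$, so $\bar\chi/\bar\psi^2\to4(1+2b)$. Fix $b$ and $s$ such that
$$0<\bar\chi/\bar\psi^2\le4(1+\epsilon).\tag{4}$$

**Step 2: slices and weights.** Fix the seed until Step 5. By Gram–Schmidt and padding, we may assume that the test makes exactly $n$ orthonormal queries. The answers $y\in\mathbb R^n$ determine the $n\times K$ query matrix $V=V(y)$. The inputs that produce $y$ form the slice $\Sigma_y=\{x:Vx=y\}$. Applying Fubini's theorem once per query gives, for measurable $F\ge0$,
$$\int_{\mathbb R^K}F=\int_{\mathbb R^n}dy\int_{\Sigma_y}F.\tag{5}$$

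We use Lemma 1 of [6]. It states that, for every $n\times K$ matrix $V$ and every $\eta>0$, there is a matrix $\Omega=\operatorname{diag}(\omega_j)$, with $\omega_j\in[0,1]$, such that:

- at most $n/\eta$ of the weights differ from 1;
- the orthogonal projector $\Pi$ onto the row space of $V\Omega$ has $\Pi_{jj}\le\eta$ for all $j$.

Take $\eta=1/\Gamma$. These conditions are semialgebraic, so $\Omega$ can be chosen as a measurable function of $V$.

**Step 3: concentration despite adaptivity.** Let $\varphi$ be a fixed bounded function with $\mathbb E\varphi(X_1)=0$. Let $\gamma_j\in[0,1]$ be functions of $y$, and put $z_j=\gamma_j\varphi(X_j)$. We claim that, when the test runs on $X$,
$$\mathbb E\|\Pi\operatorname{diag}(z)\Pi\|_F^2=o(K/\Gamma^2).\tag{6}$$

Rescale so that $|\varphi|\le1$. The squared norm equals $z^\top Wz$, where $W_{jk}=\Pi_{jk}^2$. The matrix $W$ is positive semidefinite with row sums $\Pi_{jj}$. Thus $\|W\|\le\eta$ and $\operatorname{tr}W\le\eta n$.

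By Cauchy–Binet, some set $S=S(y)$ of $n$ columns has $|\det V_S|\ge\binom Kn^{-1/2}$. Let $z'$ be $z$ with its coordinates in $S$ set to zero, and let $\Psi=z'^\top Wz'/(4\eta)$. Then
$$z^\top Wz\le8\eta\Psi+2\eta n.$$

Freeze $y$, and draw the coordinates outside $S$ independently from $f_1$. We linearize with a standard Gaussian vector $g$, as in [7], and apply Hoeffding's lemma:
$$\mathbb Ee^\Psi=\mathbb Ee^{g^\top W^{1/2}z'/\sqrt{2\eta}}\le\mathbb Ee^{g^\top Wg/(4\eta)}=\det\big(I-W/(2\eta)\big)^{-1/2}\le e^{n/2}.$$

The coordinates outside $S$ parametrize $\Sigma_y$ with area element $1/|\det V_S|$. Only slices with $\|y\|_2\le\sqrt K$ meet the cube, and this ball has volume at most $(2\pi eK/n)^{n/2}$. For the actual adaptive run, (5) therefore gives
$$\mathbb E\frac{e^\Psi}{\prod_{j\in S}f_1(X_j)}\le\Big(\frac{2\pi eK}n\Big)^{n/2}\binom Kn^{1/2}e^{n/2}.$$
Moreover $\int f_1^{1+b}<\infty$. Summing over all possible sets $S$ and using Jensen's inequality,
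$$\mathbb E\sum_{j\in S}\ln f_1(X_j)\le\frac1b\ln\Big[\binom Kn\Big(\int f_1^{1+b}\Big)^n\Big].$$
These two bounds and Jensen's inequality yield $\mathbb E\Psi=O(n\ln(eK/n))=O(K\Gamma^{-2}\ln\Gamma)$. Since $\eta=1/\Gamma$, (6) follows.

**Step 4: transport between slices.** Freeze $y$ and $i$. Let the rows of $U$ be an orthonormal basis of the row space of $V\Omega$, so that $\Pi=U^\top U$. For $x\in(0,1)^K$, define
$$D=\operatorname{diag}(\psi(x_j)),\quad H=UDU^\top,\quad\xi=U^\top H^{-1}Ue_i,\quad u=\Omega D\xi,\quad w_j=\frac{u_j}{q(x_j)}.$$
Suppose for this step that $\omega_i=1$. Since $U(D\xi-e_i)=0$, we have $Vu=V\Omega e_i=Ve_i$.

For $\theta\ne0$, consider the map $\Phi(x)=x-\theta u(x)$ on
$$O_\theta=\{x\in\Sigma_y\cap(0,1)^K:\ |\theta|\,\|w\|_\infty<1/4\}.$$
It takes values in $\Sigma_y-\theta e_i$. It also stays in the open cube, because
$$\Phi_j=x_j\big(1-\theta(1-x_j)w_j\big),\qquad1-\Phi_j=(1-x_j)(1+\theta x_jw_j).\tag{7}$$

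*Injectivity.* Suppose that $\Phi(x)=\Phi(x')=p$. Write $\xi(x)=\Omega V^\top\lambda$ and $\xi(x')=\Omega V^\top\lambda'$. Then
$$\theta\omega_j^2(V^\top\lambda)_j=\frac{x_j-p_j}{\psi(x_j)},$$
and likewise for $x'$. By (3), $t\mapsto(t-p_j)/\psi(t)$ is strictly increasing on $\{t:|t-p_j|<q(t)/2\}$. This set is an interval, by concavity of $q$, and it contains $x_j$ and $x_j'$. Hence $\theta(V^\top(\lambda-\lambda'))_j(x_j-x_j')>0$ whenever $x_j\ne x_j'$. These terms sum to zero because $V(x-x')=0$. Thus $x=x'$.

*Jacobian.* Let $P=I-D^{1/2}U^\top H^{-1}UD^{1/2}$, an orthogonal projector. Differentiating with $V$ frozen gives
$$\nabla u=\Omega D^{1/2}PD^{-1/2}\operatorname{diag}(\psi'(x_j)\xi_j).$$
Since $V\nabla u=0$, the Jacobian of $\Phi$ along the slice equals $\det(I-\theta\nabla u)$. By the identity $\det(I-AB)=\det(I-BA)$, this is $\det(I-\theta PMP)$, where $M=\operatorname{diag}(\omega_j\psi'(x_j)\xi_j)$. By (3), $|M_{jj}|\le2|w_j|$. The eigenvalues of $PMP$ are real and at most $2\|w\|_\infty$ in absolute value. Their squares sum to at most $\sum_jM_{jj}^2$.

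*Density ratio.* Put $R_\theta=f(\Phi(x))\det(I-\theta PMP)/f(x)$. Using (7), expand each logarithm to second order. On $O_\theta$,
$$\ln R_\theta\ge\theta A-\frac{\theta^2}2\sum_j\omega_j^2\chi(x_j)\xi_j^2-O\big(|\theta|^3\|w\|_\infty\|w\|_2^2\big),\tag{8}$$
where $A$ does not depend on $\theta$. Changing variables on each accepted slice and applying (5) gives
$$\mathbb E\big[R_\theta\,\mathbf 1\{\text{accept }X,\ \omega_i=1,\ X\in O_\theta\}\big]\le\mathbb P(\text{accept }X+\theta e_i).\tag{9}$$

**Step 5: the typical cost.** Now let the seed, $X$ and $i$ be random. We have $\mathbb P(\omega_i\ne1)\le a/\Gamma$. The variable $\Lambda=\Gamma^2\Pi_{ii}$ has mean at most $a$.

Let $r=\xi-\Pi e_i/\bar\psi$, which depends on $i$. Taking a trace,
$$\sum_i\psi(X_i)\,r^\top Dr=\|I-H/\bar\psi\|_F^2=\bar\psi^{-2}\|\Pi(D-\bar\psi I)\Pi\|_F^2.$$
By (6), $\mathbb E[\psi(X_i)\Gamma^2r^\top Dr]\to0$. The variable $\psi(X_i)$ is positive and has a fixed law. Hence $\Gamma^2r^\top Dr\to0$ in probability.

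By (3), $|w_j|\le|\Pi_{ij}|/\bar\psi+\sqrt{\psi(X_j)/s}\,|r_j|$. Also $\Pi_{ij}^2\le\Pi_{ii}/\Gamma$ and $\sum_j\Pi_{ij}^2=\Pi_{ii}$. Therefore
$$\Gamma\|w\|_\infty=o_{\mathbb P}(1),\qquad\Gamma\|w\|_2=O_{\mathbb P}(1).\tag{10}$$

Since $|\chi|\le4\psi/s$, replacing $\xi_j$ by $\Pi_{ij}/\bar\psi$ changes the sum in (8) by
$$O\big(\sqrt{\Pi_{ii}\,r^\top Dr}+r^\top Dr\big)=o_{\mathbb P}(\Gamma^{-2}).$$
With $Z=\operatorname{diag}(\omega_j^2(\chi(X_j)-\bar\chi))$, we have
$$\sum_j\omega_j^2\chi(X_j)\Pi_{ij}^2\le\bar\chi\,\Pi_{ii}+(\Pi Z\Pi)_{ii}.$$
The matrix $\Pi Z\Pi$ has rank at most $n$, so $\sum_i|(\Pi Z\Pi)_{ii}|\le\sqrt n\,\|\Pi Z\Pi\|_F$. By (6), $\Gamma^2\mathbb E|(\Pi Z\Pi)_{ii}|\to0$. With (4), we obtain
$$\Gamma^2\sum_j\omega_j^2\chi(X_j)\xi_j^2\le4(1+\epsilon)\Lambda+o_{\mathbb P}(1).\tag{11}$$

**Step 6: cancelling the linear term.** Average (8) at $\theta=\Gamma$ and $\theta=-\epsilon\Gamma$, with weights $\epsilon/(1+\epsilon)$ and $1/(1+\epsilon)$. The mean of $\theta$ is zero, and the mean of $\theta^2$ is $\epsilon\Gamma^2$.

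By (10) and (11), there is an event of probability $1-o(1)$ on which the indicator in (9) equals 1 for both values of $\theta$, and
$$R_\Gamma^{\epsilon/(1+\epsilon)}R_{-\epsilon\Gamma}^{1/(1+\epsilon)}\ge e^{-2\epsilon(1+\epsilon)\Lambda-o(1)}.$$
Integrate over this event. Apply Hölder's inequality and (9), bounding the probability for $-\epsilon\Gamma$ by 1. By Jensen's inequality,
$$\mathbb P(\text{accept }X+\Gamma e_i)^{\epsilon/(1+\epsilon)}\ge\mathbb Ee^{-2\epsilon(1+\epsilon)\Lambda}-o(1)\ge e^{-2\epsilon(1+\epsilon)a}-o(1).$$
This is (2). ∎

## B Proofs of Propositions 3 and 4

**Proposition 3.** The two moment conditions give
$$Q_\mu(\ell)=\frac{1/2-\mu(1-\mu)}{\ell(\ell-1)}>0,\qquad Q_\mu(1)=\mu-\ell Q_\mu(\ell)\ge\frac{\mu(1-\mu)}{\ell-1},\qquad Q_\mu(0)\ge\frac14.$$
The masses at 0 and 1 are bounded below. Each characteristic function therefore has modulus at most $e^{-ct^2}$ on $[-\pi,\pi]$, with $c=c(\ell)>0$.

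The two translated sums have equal means and equal variances. Near zero, the logarithms of their characteristic functions thus differ by $O(\kappa|t|^3)$. It follows that the characteristic functions differ by $O(\kappa|t|^3e^{-c\kappa t^2})$ on all of $[-\pi,\pi]$. By Fourier inversion, the point masses differ by $O(1/\kappa)$. Sum this bound over the integers within $\kappa^{2/3}$ of the mean, and use Chebyshev's inequality for the others. ∎

**Proposition 4.** Fix $\ell\ge2$ and constants $1/\ell=m_0<m_1\le3/4$ and $m\in(m_1,1)$. Suppose that $G\ge\ell$ and that $N$ is large. Put $\Delta=m_1-m_0$ and $\Gamma=G/\Delta$. To an input $z$, associate the means $\mu=m_0\mathbf 1+\Delta z$ in the MDP of Remark 1(ii).

- For $z=x\in[0,1]^K$, policy $k$ has enrollment law $Q_{m_0+\Delta x_k}$. This environment serves only for comparison.
- For $z=x+\Gamma e_i$, the laws are the same, except that each subject of policy $i$ enrolls $G$ more. This environment satisfies Assumption 1.

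Given $\alpha$, we build a test that simulates it in two stages. The trajectories are determined by the allocation, so only the crowds need simulating.

*While $\kappa_\beta>\sqrt N$:* obtain $y=\sum_kn_k\mu_k$ with one query. Choose $\bar\mu\in[m_0,m_0+1/\kappa_\beta)$ such that $y-\kappa_\beta\bar\mu$ is an integer. Let $\kappa_{\beta+1}$ be this integer plus $\kappa_\beta$ independent draws from $Q_{\bar\mu}$. Reject unless $0\le\kappa_{\beta+1}\le m\kappa_\beta$.

*From the first time that $\kappa_\beta\le\sqrt N$:* simulate each subject exactly by querying the mean of its policy, which determines its law. Reject if that mean fits none of the laws above, or if more than $N^{2/3}$ subjects are needed. Accept if the crowd reaches zero.

The number of queries is at most
$$\frac{\ln\kappa_0}{\ln(1/m)}+1+N^{2/3}.\tag{12}$$
On every run, the crowds of the first stage decrease geometrically and exceed $\sqrt N$. Over that stage, $\sum\kappa_\beta^{-1}=O(N^{-1/2})$ and $\sum\kappa_\beta^{-1/3}=O(N^{-1/6})$.

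On an input in the cube, Chebyshev's inequality bounds the probability of rejection in the first stage by $O(N^{-1/2})$. The second stage involves at most $4\sqrt N$ subjects in expectation. The test therefore accepts with probability $1-O(N^{-1/6})$.

On an input $x+\Gamma e_i$, Proposition 3 couples the simulation with the true process, batch by batch, with total failure probability $O(N^{-1/6})$. In that environment,
$$1-p_\infty\ge\mathbb P(\text{accept }x+\Gamma e_i)-O(N^{-1/6}).\tag{13}$$

For (i), note that $K/\Gamma^2=\Delta^2N$. By (12), Proposition 2 applies with any $a>\zeta/(\Delta^2\ln(1/m))$. By (13), $\limsup p^*\le1-e^{-2a}$. Now take $m_1=e^{-1/2}$, and let $m\downarrow m_1$ and $\ell\to\infty$. Then $2a$ can be brought arbitrarily close to $4e\zeta$.

For (ii), choose $a$ and $\epsilon$ with $e^{-2a}-\epsilon\ge1-\delta/2$, and take $\Gamma_0$ from Proposition 2. Set $\ell=2$, $\Delta=\min(1/4,2/\Gamma_0)$ and $m=7/8$. Then $\Gamma\ge\Gamma_0$ for every $G\ge2$. With $c=\frac12a\Delta^2\ln(8/7)$ and $N$ large, (12) is at most $aK/\Gamma^2$. Proposition 2 and (13) give $p^*\le\delta$. ∎

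## C Proof of Proposition 5

Let $L=\ln K$, with $K$ large. Both algorithms explore for $O(K)$ batches and then commit to one policy.

**Measuring.** Suppose that $\kappa_\beta\ge K^{30}$, and allocate the crowd by rounding a probability vector $w$. Since $4G^2\le K$, Chebyshev's inequality gives
$$|\kappa_{\beta+1}/\kappa_\beta-w\cdot\mu|\le K^{-12}\tag{14}$$
except with probability $O(K^{-5})$. We analyse the run in which the observed ratios are clipped to satisfy (14). We will check that such ratios keep the crowd above $K^{30}$. The clipped and true runs then coincide with probability $1-o(1)$.

**Committing.** If $\mu_k\ge3/2$ and $t=1/(4G)$, then
$$\mathbb E(1-t)^{\dot g}\le1-t\mu_k(1-Gt)\le1-t.$$
After committing to $\pi^k$ with at least $K^{30}$ subjects, the depletion probability is thus at most $(1-t)^{K^{30}}=o(1)$. On survival, this Galton–Watson process with bounded offspring grows geometrically.

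### Part (ii)

One uniform batch measures the average $\bar\mu$ of the means, which is at least $2/K$. Consider then a portfolio that is half uniform on all policies and half uniform on a set $B$. It measures $\sum_{j\in B}\mu_j$ within $O(K^{-11})$, and it multiplies the crowd by at least $\bar\mu/3$.

Put $t=\min(1,\bar\mu)$. Partition the policies into $O(K\sqrt t)$ blocks of size $O(t^{-1/2})$, and measure each block. Then measure each member of every block whose answer is at least $3/2$. There are at most $K\bar\mu$ such blocks, and they contain the best policy. Commit to the member with the largest answer, whose mean is at least $3/2$.

This takes $O(K\sqrt t)$ batches and lowers $\ln\kappa_\beta$ by $O(K\sqrt t\ln(3/t))=O(K)$. A large enough $C_0$ keeps the crowd above $K^{30}$. ∎

### Part (i)

**Queries.** Given an *anchor* policy $\circ$ and $v\in\{-1,0,1\}^K$, deploy
$$w(v)=e_\circ+K^{-2}\sum_j(2+v_j)(e_j-e_\circ).$$
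One uniform batch and one batch with $w(0)$ determine $\mu_\circ$ within $O(K^{-12})$. After this calibration, one batch with $w(v)$ determines $v\cdot\mu$ within $K^{-9}$. Each batch with a portfolio $w(v)$ multiplies the crowd by at least
$$\max\{(1-4/K)\mu_\circ,\ K^{-2}\}.\tag{15}$$
The uniform batch also multiplies it by at least $K^{-2}$. The algorithm commits to $\pi^j$ as soon as a *direct query* $v=e_j$ returns at least 3.

Call $j$ *heavy* if $\mu_j\ge6$. The *energy* of a set $A$ is $\mathcal E(A)=\sum_{j\in A}\mu_j^2$. The next lemma is a standard combination of subsampling with the estimator of [5].

**Lemma 1.** *Given $A$ and $R\ge1$, there is a procedure with $O(RL^4)$ queries that commits with probability at least $1-1/K$, provided that the heavy members of $A$ have energy at least $\mathcal E(A)/R>0$.*

*Proof.* For each integer $l$ with $0\le l\le\log_2K$, repeat the following trial $\lceil3L\rceil$ times.

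1. Form $B$ by keeping each member of $A$ independently with probability $2^{-l}$.
2. Make $\lceil CRL^2\rceil$ queries with independent uniform signs on $B$ and zeros elsewhere.
3. Estimate each $\mu_j$, $j\in B$, by averaging $v_j$ times the answer. Query directly the policy with the largest estimate.

Sort the heavy means in $A$ decreasingly. By the bound on the harmonic sum, some rank $r$ satisfies $r\mu_{(r)}^2\ge\mathcal E(A)/(R(1+L))$. Take $l=\lfloor\log_2r\rfloor$. With probability at least $1-1/e-1/4$, the set $B$ contains one of the top $r$ policies and
$$\mathcal E(B)\le8\mathcal E(A)/r\le8R(1+L)\mu_{(r)}^2.$$
For a large constant $C$, Hoeffding's inequality then makes all estimates accurate within $\mu_{(r)}/6$, with probability at least $1-1/K$. In that case the selected policy has mean at least $\frac23\mu_{(r)}\ge4$. Each trial at this level thus succeeds with probability at least $1/3$, whatever the past. ∎

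**The algorithm.** Fix $\epsilon>0$, and put $h=4e\zeta/(1+2\epsilon)$ and $G'=G-2$.

*Phase 1.* With an arbitrary anchor, query $\lceil L^9\rceil$ uniformly drawn policies directly. Make the one with the largest answer the new anchor. Let $m$ be that answer plus $K^{-9}$, and put
$$\nu=\mu-\tfrac m2\mathbf 1,\qquad\sigma^2=m^2/4+37/L^2.$$

*Phase 2.* Apply Lemma 1 to all policies, with $R=37L^8$.

*Phase 3.* Run sequential tests [12] on shared measurements. Start with all policies in $A$ and with scores $Z_j=0$. While $|A|>K/L^6$, and for at most $T=\lceil2(1+\epsilon)h\sigma^2N\rceil$ rounds, do the following.

1. Query a vector $v$ with independent uniform signs on $A$ and zeros elsewhere, to obtain $Y=v\cdot\nu$.
2. With $\lambda=G'/(\sigma^2|A|)$, add $\lambda(v_jY-G'/2)$ to $Z_j$ for each $j\in A$.
3. Remove from $A$ every $j$ with $Z_j<-h$, and freeze its score.

*Phase 4.* Apply Lemma 1 to $A$, with $R=1+36N/L^6$.

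**The algorithm commits.** Suppose that it has not done so before Phase 3, so that $m\le4$. Outside an event of probability $2/K$, at most $K/L^8$ policies have $\mu_j>m$, by Phase 1, and the heavy policies have energy at most $K/L^8$, by Phase 2. Whenever $|A|>K/L^6$, it follows that
$$\sum_{j\in A}\nu_j^2\le|A|m^2/4+37K/L^8\le\sigma^2|A|.\tag{16}$$
Since $\lambda\le1$ and $T\le K$, measurement errors change each score by at most $K^{-8}$. We therefore reason on the error-free scores along the realized sets $A$, with threshold $-h\pm K^{-8}$.

Fix $i$ with $\mu_i\ge G$, so that $\nu_i\ge G'$. While $i\in A$, (16) shows that a round multiplies $e^{-Z_i}$ by a factor whose conditional mean is at most
$$\exp\big(-\lambda\nu_i+\lambda G'/2+\lambda^2\sigma^2|A|/2\big)\le1.$$
By the maximal inequality for nonnegative supermartingales, $i$ is removed with probability at most $e^{-h}+o(1)$.

Next we show that Phase 3 stops before its limit. By Hoeffding's inequality, with probability $1-o(1)$, every round has $|Y|\le L\sigma\sqrt{|A|}$. Since $\sigma^2|A|\ge K/L^8$, every increment is then at most $L^5/\sqrt N+L^8/N=o(1)$ in absolute value. Hence, throughout the phase,
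$$\sum_jZ_j\ge-(h+o(1))K.\tag{17}$$
On the other hand, a round changes this sum by
$$\lambda Y\sum_{j\in A}v_j-\frac{G'^2}{2\sigma^2}.$$
By Cauchy–Schwarz and (16), the first term has conditional mean absolute value at most $G'/\sigma$. This is an $O(1/G)$ fraction of the second term. By Markov's inequality, outside an event of probability $o(1)$, completing $T$ rounds would give $\sum_jZ_j\le-(1+\epsilon-o(1))hK$. This contradicts (17).

So, outside events of total probability $e^{-h}+o(1)$, Phase 3 ends with $i\in A$ and $|A|\le K/L^6$. The heavy members of $A$ then have energy at least $G^2$, and the others have energy at most $36K/L^6$. Lemma 1 applies, and Phase 4 commits with probability $1-o(1)$.

**The crowd suffices.** Outside Phase 3, there are $O(L^{12}+N/L^2)=O(N/L^2)$ batches. By (15), they lower $\ln\kappa_\beta$ by $o(N)$ in total.

Each round of Phase 3 lowers it by at most $\min\{2L,\ln^+(1/\mu_\circ)\}+5/K$. We have $\sigma^2\le\mu_\circ^2/4+38/L^2$, and $t^2\ln^+(1/t)\le1/(2e)$ for all $t\ge0$. The total loss is therefore at most
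$$\frac{(1+\epsilon)hN}{4e}+o(N)=\frac{1+\epsilon}{1+2\epsilon}\,\zeta N+o(N).$$
The crowd stays above $e^{\Omega(N)}\ge K^{30}$, as required. Thus $p^*\ge1-e^{-h}-o(1)$, and letting $\epsilon\to0$ completes the proof. ∎

**Sharpness of Proposition 2.** Let $\Gamma\to\infty$ with $\Gamma\le\sqrt K/\ln^7K$. Run Phases 3 and 4 with exact queries, $m=1$, $G=\Gamma$ and $h=2a/(1+2\epsilon)$. Reject only if a direct query returns at least 3. This test eventually uses at most $aK/\Gamma^2$ queries, and it accepts every point of the cube. Each input $x+\Gamma e_i$ satisfies (16), so it is accepted with probability at most $e^{-h}+o(1)$. Letting $\epsilon\to0$ gives $e^{-2a}$.
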